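# "Under-optimizing" for Normality: Limit Laws at Every Budget for Contextual Decisions with Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted sample average approximation (wSAA) estimates the optimal conditional expected cost of a contextual decision problem. Wang and Zhang (2025) showed that, when the optimal decision is unique, extra solver iterations protect the asymptotic normality of this estimate. We ask whether one can optimize too much. For convex costs and projected or proximal gradient methods, we derive the limit law of the budget-constrained estimator at every growth rate of the total step length, without assuming uniqueness. Too few iterations move the center of the law but leave it normal. When optimal decisions are tied, too many iterations invalidate the normal approximation: the limit is a Gaussian process evaluated along its own gradient flow on the solution set. We characterize the valid iteration counts exactly and show that they always exist. With a tie and quadratic growth, the valid polynomial allocations are precisely those that the existing sublinear threshold excludes. A simple stopping rule is accurate to any prescribed tolerance on every problem in our main class, whereas no rule based on the weighted sample is exact on all of them.

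## 1. Introduction

Contextual stochastic optimization chooses a decision that minimizes expected cost given observed covariates. The wSAA method (Bertsimas and Kallus 2020) replaces the unknown conditional expectation with a weighted average over past observations. An iterative solver is applied to this average. Its final objective value estimates the optimal cost and serves as the center of a normal confidence interval.

Wang and Zhang (2025) studied this procedure under a computational budget. Assuming a unique optimal decision, they proved central limit theorems (CLTs) for iteration counts above a threshold. Below it they obtained order bounds and left the limit law undetermined. Since the threshold may be unknown, they recommended "over-optimizing." In their theory, additional iterations can cost precision but never validity.

This paper asks whether there is also an upper threshold. The question matters when several decisions are optimal, as happens with interchangeable suppliers or at a context where the best route changes. Suppose ten suppliers have independent costs with equal conditional means and variances. Solving the wSAA problem exactly selects the one with the most favorable sampling error. The nominal 95% interval then has limiting coverage $0.975^{10}-0.025^{10}\approx78\%$.

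A solver needs time to exploit sampling error, however. We show that a gradient method always removes the true optimality gap, to statistical precision, before it starts to do so.

### 1.1. Main Contributions

Let $N$ be the effective sample size and $T$ the sum of the stepsizes.

Our first contribution is a single limit theorem for all $T\to\infty$ (Theorem 1). If $T\ll\sqrt N$, the estimator is normal about a deterministic center, however large the optimization error is relative to the statistical error. If $T\asymp\sqrt N$, a family of laws appears that connects the normal law to the classical minimum of a Gaussian process.

Second, we give a necessary and sufficient condition for the studentized estimator to be asymptotically standard normal (Theorem 2). The valid iteration counts form a *window* that is never empty, even without a growth condition. With a tie, the window closes exactly at the sublinear threshold of Wang and Zhang (Corollary 1).

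Third, we determine how well the window can be located from data. An explicit stopping rule achieves any positive error tolerance (Theorem 3), and zero tolerance is impossible (Theorem 4). We also extend the limit theory to kinked objectives, with a dimension-free remainder (Theorem 5), and find the worst coverage that over-optimizing can produce (Theorem 6).

### 1.2. Related Works

Budget allocation for sample average approximation was developed by Royset and Szechtman (2013) and carried to wSAA by Wang and Zhang (2025), the closest work to ours. That approach obtains a limit law by making a worst-case optimization bound negligible. The law is then that of the exact optimal value, a Gaussian minimum over the solution set (Shapiro 1991; see Nguyen et al. 2026 for a recent general version). We also cover allocations under which the optimization error is not negligible.

Normal inference with nonunique solutions has been obtained through sequential sample splitting (Luedtke and van der Laan 2016), quadratic penalization of linear programs (Gafarov 2019), and softmax smoothing (Whitehouse et al. 2025). The last paper exhibits a sufficient range for its smoothing parameter that resembles our window. These methods modify the estimator or the objective. We leave both unchanged, show that our window is necessary, and identify the law at its edge. Our asymptotics concern a fixed problem. Hirano and Porter (2012) describe the obstacles to local uniformity.

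Amir et al. (2022) bound the distance between empirical and population gradient descent. Li and Giessing (2026) develop inference for empirical gradient flows around their population counterparts, and Han and Xu (2024) treat gradient iterates in high dimensions. We use the same comparison of two runs. Our object is the reported objective value, including at times when the runs have separated by a nonvanishing distance.

Three further ideas come from earlier work. Gradient-type methods beat their worst-case rate on each fixed problem (Güler 1991; see Hinder and Jiang 2026 for a stochastic version). Slow motion along a set of equilibria appears in Katzenberger (1991). Our last-iterate inequality uses the averaging argument of Shamir and Zhang (2013).

### 1.3. Notation and Organization

Norms are Euclidean, $\Pi$ is projection onto the feasible set, $\Rightarrow$ denotes convergence in distribution, and $\Phi$ is the standard normal distribution function. Limits are taken as $n\to\infty$.

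Section 2 sets up the problem, and Section 3 derives the limit law. Section 4 studies the window and stopping rules. Section 5 contains extensions, Section 6 treats coverage, and Section 7 concludes. All proofs are in the supplemental material.

## 2. Problem Formulation

Fix a context $x_0\in\mathbb R^{d_x}$. Let $f(z,x)=\mathbb E[F(z;Y)\mid X=x]$ and $f(z)=f(z,x_0)$. The target is
$$f^*=\min_{z\in\mathcal Z}f(z),$$
and $\mathcal Z^*$ is the set of minimizers. Write $\sigma^2(z)=\mathrm{Var}(F(z;Y)\mid X=x_0)$. The observations $(x_i,y_i)$, $i\le n$, are i.i.d.

### 2.1. Budget-constrained wSAA

With kernel $K$, bandwidth $h_n$, and the convention $0/0=0$, define
$$w_i=\frac{K((x_i-x_0)/h_n)}{\sum_jK((x_j-x_0)/h_n)},\qquad \hat f_n(z)=\sum_iw_iF(z;y_i),\qquad \hat\sigma_n^2(z)=\sum_iw_i\big(F(z;y_i)-\hat f_n(z)\big)^2.$$
Let $g(z;y)$ be a measurable choice of subgradient of $F(\cdot;y)$, and let $\hat g_n(z)=\sum_iw_ig(z;y_i)$. From a fixed point $z_0=u_0\in\mathcal Z$, the solver and its *noise-free run* are
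$$z_{t+1}=\Pi\big(z_t-\eta\hat g_n(z_t)\big),\qquad u_{t+1}=\Pi\big(u_t-\eta\nabla f(u_t)\big).\tag{1}$$
The stepsize $\eta$ and iteration count $m$ are deterministic and may depend on $n$. The budget is $\Gamma\sim nm$. We write
$$T=\eta m,\qquad e_t=f(u_t)-f^*,\qquad D_t=\mathrm{dist}(u_t,\mathcal Z^*).$$
The noise-free run converges to a point $u_\infty\in\mathcal Z^*$, which may depend on $\eta$ (Lemma EC.2).

The interval of Wang and Zhang is $\hat f_n(z_m)\pm q\,\hat\sigma_n(z_m)\|w\|$, where $q=\Phi^{-1}(1-\alpha/2)$. It covers $f^*$ when $|S_n|\le q$, where
$$S_n=\frac{\hat f_n(z_m)-f^*}{\hat\sigma_n(z_m)\|w\|}.$$

### 2.2. Basic Assumptions

**Assumption 1 (Convexity).** The set $\mathcal Z\subset\mathbb R^d$ is compact and convex. Every $F(\cdot;y)$ is convex and $L$-Lipschitz on $\mathbb R^d$.

**Assumption 2 (Regularity).** We have $\sigma>0$ on $\mathcal Z^*$, and the following hold for $x$ in a neighborhood of $x_0$.

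1. $X$ has a twice continuously differentiable density $p$ with $p(x_0)>0$.
2. $\nabla_zf(\cdot,x)$ exists and is $\Lambda$-Lipschitz, where $\Lambda>0$.
3. $f(z,x)$ and $\nabla_zf(z,x)$ have two continuous derivatives in $x$, bounded uniformly over $z\in\mathcal Z$.
4. $\mathbb E[F(z;Y)F(z';Y)\mid X=x]$ is continuous in $x$, and $F(z_0;Y)$ has a bounded conditional moment of some order above two.

**Assumption 3 (Tuning).** The kernel is a bounded, even, compactly supported probability density. The bandwidth is $h_n=h_0n^{-\delta}$ with $1/(d_x+4)<\delta<1/d_x$. The stepsize satisfies $0<\eta\le1/(2\Lambda)$.

Only the expected cost must be smooth. The assumptions thus allow newsvendor costs with a bounded conditional demand density, as well as linear costs with bounded coefficients. The effective sample size is
$$N=nh_n^{d_x}\,p(x_0)\Big/\!\int K^2 .$$

**Definition 1 (Tie).** The problem has a *tie* if two optimal decisions have costs that are not perfectly correlated given $X=x_0$.

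## 3. Limit Laws under Computational Constraints

### 3.1. Comparison with the Noise-free Run

Let $\mathbb G_n=\sqrt N(\hat f_n-f)$, $\varepsilon_n=\sup_{z\in\mathcal Z}\|\hat g_n(z)-\nabla f(z)\|$, and $\pi(c)=c\,e^{(1-c^2)/2}$.

**Proposition 1.** *Under Assumptions 1–3:*

*(i) $\varepsilon_n=O_{\mathbb P}(N^{-1/2})$.*

*(ii) $\mathbb G_n\Rightarrow\mathbb G$ in $C(\mathcal Z)$, where $\mathbb G$ is centered Gaussian with covariance $\mathrm{Cov}(F(z;Y),F(z';Y)\mid X=x_0)$. Almost surely, $\mathbb G$ is affine on $\mathcal Z^*$.*

*(iii) $N\|w\|^2\to1$ and $\sup_{\mathcal Z}|\hat\sigma_n-\sigma|\to0$ in probability.*

*(iv) For $z^\circ\in\mathcal Z$, $r_n\to0$, and $c\ge1$,*
$$\limsup\mathbb P\Big(\sup_{z\in\mathcal Z,\ \|z-z^\circ\|\le r_n}\|\hat g_n(z)-\nabla f(z)\|\ge cL\|w\|\Big)\le\pi(c).$$

The convergence statements in (ii) and (iii) are due to Wang and Zhang. Their analysis then compares $z_m$ with the exact wSAA solution. We compare it with the deterministic point $u_m$.

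**Proposition 2.** *Under Assumptions 1–3, for every dataset and every $m\ge8$,*
$$|\hat f_n(z_m)-\hat f_n(u_m)|\le112\,\varepsilon_n\big(D_{\lfloor m/8\rfloor}+\varepsilon_nT\big).\tag{2}$$

The two runs can be $\varepsilon_nT$ apart, which far exceeds the statistical error. By that time, however, the relevant slope of the objective is $o(1/T)+O(\varepsilon_n)$. The right side of (2) is therefore $o_{\mathbb P}(N^{-1/2})$ whenever $1\ll T\ll\sqrt N$.

### 3.2. The Limit at Every Budget

For larger $T$, sampling error moves the iterate along $\mathcal Z^*$. Let $\xi$ be the gradient of $\mathbb G$ within $\mathcal Z^*$. For $z^\circ\in\mathcal Z^*$, let $(\zeta_s)_{s\ge0}$ be the unique Lipschitz path in $\mathcal Z^*$ with
$$\zeta_0=z^\circ,\qquad(\dot\zeta_s+\xi)^\top(\zeta_s-u)\le0\quad\text{for all }u\in\mathcal Z^*\text{ and almost every }s.\tag{3}$$
This is the projected gradient flow of $\mathbb G$ on $\mathcal Z^*$, which exists by Brézis (1973, Theorem 3.1). Let $\zeta_\infty$ be any minimizer of $\mathbb G$ over $\mathcal Z^*$. Almost surely, $\sigma(\zeta_\infty)$ does not depend on this choice (Section EC.1.3).

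**Theorem 1.** *Suppose Assumptions 1–3 hold, $T\to\infty$, $T/\sqrt N\to\tau\in[0,\infty]$, and $u_\infty\to z^\circ$. Then*
$$\Big(\sqrt N\big(\hat f_n(z_m)-f^*-e_m\big),\ \hat\sigma_n(z_m)\Big)\Rightarrow\big(\mathbb G(\zeta_\tau),\ \sigma(\zeta_\tau)\big).\tag{4}$$
*Moreover, $f(z_m)-f^*=e_m+o_{\mathbb P}(N^{-1/2})$. If $\tau>0$, then $\sqrt Ne_m\to0$.*

The convergence of $u_\infty$ is automatic for a fixed stepsize. In general, it and the convergence of $T/\sqrt N$ hold along subsequences.

When $\tau=0$, the first limit in (4) is $\mathcal N(0,\sigma^2(z^\circ))$. For example, fixed-step gradient descent with $m\sim\kappa\log\Gamma$ gives a normal limit for every $\kappa>0$. Stopping too early only introduces the deterministic bias $e_m$.

**Example 1.** Let $\mathcal Z$ be the centered ball of radius $R$ in $\mathbb R^k$, let $z_0=0$, and let $F(z;Y)=Y^0+z^\top Y'$. Suppose $(Y^0,Y')$ is bounded, independent of $X$, and has mean zero and identity covariance. The flow moves along $-\xi$ until it reaches the boundary. Hence
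$$\mathbb G(\zeta_\tau)=W-\min\{\tau\|\xi\|^2,\ R\|\xi\|\},$$
where $(W,\xi)$ is standard normal in $\mathbb R^{1+k}$.

## 4. "Under-optimizing" for Normality

### 4.1. The Window of Valid Allocations

**Theorem 2.** *Suppose Assumptions 1–3 hold and $T\to\infty$.*

*(i) Without a tie, $S_n\Rightarrow\mathcal N(0,1)$ if and only if $\sqrt Ne_m\to0$.*

*(ii) With a tie, $S_n\Rightarrow\mathcal N(0,1)$ if and only if $\sqrt Ne_m\to0$ and $T/\sqrt N\to0$.*

*(iii) Every problem has a sequence $T_n^\circ\to\infty$ with $T_n^\circ=o(\sqrt N)$ such that both conditions hold whenever $T_n^\circ\le T=o(\sqrt N)$.*

The worst-case bound $e_m=O(1/T)$ suggests that the two conditions in (ii) are incompatible. Part (iii) holds because $Te_m\to0$ on each fixed problem.

**Corollary 1.** *Suppose Assumptions 1–3 hold and $f(z)-f^*\ge\lambda\,\mathrm{dist}(z,\mathcal Z^*)^2$ on $\mathcal Z$ for some $\lambda>0$. Let $\eta=\mu m^{\beta-1}$, $m\sim c_0\Gamma^\kappa$, and $nm\sim\Gamma$, where $\mu,c_0>0$, $\beta\in(0,1]$, and $\kappa\in(0,1)$. Put*
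$$\kappa^*=\frac{1-\delta d_x}{1-\delta d_x+2\beta}.$$
*Without a tie, $S_n\Rightarrow\mathcal N(0,1)$ for every $\kappa$. With a tie, $S_n\Rightarrow\mathcal N(0,1)$ if and only if $\kappa<\kappa^*$.*

Here $\beta=1/2$ gives the usual subgradient stepsize and $\beta=1$ gives a fixed stepsize. The growth condition holds for every linear objective on a polytope.

Theorem 4 of Wang and Zhang states its CLT, under uniqueness, for $\kappa\ge\kappa^*$ with this same $\kappa^*$. A tie therefore reverses the inequality. Our proof also shows that $T\asymp\log^2\Gamma$ lies in the window. Under quadratic growth, the subgradient method thus attains the unconstrained rate up to logarithms, with or without a tie.

**Table 1. Limit of $S_n$ when $T\to\infty$**

| Allocation | No tie | Tie |
|---|---|---|
| $\tau=0$, $\sqrt Ne_m\to b\in(0,\infty)$ | $\mathcal N(b/\sigma(z^\circ),1)$ | $\mathcal N(b/\sigma(z^\circ),1)$ |
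| $\tau=0$, $\sqrt Ne_m\to0$ | $\mathcal N(0,1)$ | $\mathcal N(0,1)$ |
| $0<\tau\le\infty$ | $\mathcal N(0,1)$ | $\mathbb G(\zeta_\tau)/\sigma(\zeta_\tau)$, negative with probability above $1/2$ |

### 4.2. Locating the Window from Data

The sequence $T_n^\circ$ is unknown. In the spirit of the discrepancy principle (Morozov 1966), we stop once the step is comparable to the sampling error of the gradient. For $c\ge1$, let $M$ be the first $t\ge1$ such that
$$\|z_t-z_{t-1}\|\le2cL\eta\|w\|\qquad\text{or}\qquad\eta t\ge(nh_n^{d_x})^{1/2}.\tag{5}$$

**Theorem 3.** *Under Assumptions 1–3, $f(z_M)-f^*=o_{\mathbb P}(N^{-1/2})$. Outside events whose probabilities have limit superior at most $\pi(c)$,*
$$z_M=u_\infty+o_{\mathbb P}(1)\qquad\text{and}\qquad\hat f_n(z_M)=\hat f_n(u_\infty)+o_{\mathbb P}(N^{-1/2}).$$
*Consequently, with $S_n$ computed at $z_M$,*
$$\limsup\ \sup_{a<b}\big|\mathbb P(a\le S_n\le b)-(\Phi(b)-\Phi(a))\big|\le\pi(c).$$

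For $c=4$, the limiting coverage error is below $0.0023$. The rule needs no knowledge of ties or growth and does not split the sample. The next result shows that the tolerance cannot be removed.

**Theorem 4.** *There are a cost function on $\mathcal Z=[0,1]$ and a one-parameter family of distributions satisfying Assumptions 1–2 with the following property. Take $z_0=0$ and any tuning as in Assumption 3. Let $M$ be chosen by any rule, possibly randomized, from the observations with $w_i>0$. Then, for some member of the family, at least one of these statements fails:*

*(a) $f(z_M)-f^*=o_{\mathbb P}(N^{-1/2})$;*

*(b) $\sqrt N(\hat f_n(z_M)-f^*)$ converges to a centered normal law.*

With a fixed stepsize, Theorems 1 and 2 give every member of the family a deterministic schedule achieving both (a) and (b). No single rule does so for the whole family, even if it knows the cost function.

## 5. Extensions

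Assumption 2 excludes kinks in $f$, such as those caused by transaction costs. Proximal steps remove this restriction.

Let $F=F_1+F_2$, where both terms are convex and $L$-Lipschitz in $z$ and $\nabla F_1(\cdot;y)$ is $\Lambda$-Lipschitz. Taking $F_1=0$ allows any convex Lipschitz cost. Let $f_j$ and $\hat f_{n,j}$ be the conditional means, assumed finite, and the weighted averages of the two terms. With $\mathcal Z$ compact and convex and $\eta\le1/(2\Lambda)$, replace (1) by
$$z_{t+1}=\arg\min_{z\in\mathcal Z}\Big\{\hat f_{n,2}(z)+\frac{\|z-z_t+\eta\nabla\hat f_{n,1}(z_t)\|^2}{2\eta}\Big\}.\tag{6}$$
Define $u_t$ in the same way from $f_1$ and $f_2$.

The weights may now be any nonnegative functions of the covariates that sum to one. Let $b_n$ bound the Lipschitz constants of $\sum_iw_if_j(\cdot,x_i)-f_j(\cdot,x_0)$, $j=1,2$, on a neighborhood of $\mathcal Z$. Put $\varrho_n=L\|w\|+b_n$.

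**Theorem 5.** *(i) There is an absolute constant $C$ such that, for all $m\ge8$,*
$$\mathbb E\big[\,|\hat f_n(z_m)-\hat f_n(u_m)|\ \big|\ x_1,\dots,x_n\big]\le C\varrho_n\big(D_{\lfloor m/8\rfloor}+\varrho_nT\big).$$
*(ii) Suppose the conclusions of Proposition 1(ii)–(iii) hold for a deterministic sequence $N\to\infty$, that $b_n=O_{\mathbb P}(N^{-1/2})$, and that $\sigma>0$ on $\mathcal Z^*$. Then Theorems 1 and 2 hold for (6), with these conditions in place of Assumptions 1–3.*

The bound in (i) does not involve the dimension of the decision. Ordinary sample average approximation is the case $w_i=1/n$, $b_n=0$, and $N=n$.

## 6. Confidence Intervals

Since $e_m\ge0$, Theorem 1 shows that the upper confidence limit is asymptotically valid throughout $1\ll T\ll\sqrt N$, even before the window opens. Far beyond the window, the damage to the two-sided interval depends on the dimension of the solution set.

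**Theorem 6.** *Suppose Assumptions 1–3 hold, $T/\sqrt N\to\infty$, and $\mathcal Z^*$ has dimension $k\ge1$. Then*
$$\liminf\mathbb P(|S_n|\le q)\ge\mathbb P(\chi_k^2\le q^2).$$
*The bound is best possible for every $k$. If $k=1$, the coverage converges to $1-\alpha$.*

For a nominal 95% interval, the worst limiting coverage is 85% for $k=2$, 43% for $k=5$, and 4.6% for $k=10$. When $k=1$, the errors in the two tails cancel. A similar cancellation is known for the better of two alternatives (Andrews et al. 2024).

## 7. Conclusions

For the methods studied here, under-optimizing introduces a deterministic bias and preserves normality. Over-optimizing is harmless without a tie. With a tie, it invalidates the normal approximation once the total step length reaches order $\sqrt N$. A valid window always lies between these regimes, and it can be located to any positive tolerance.

Our results use deterministic stepsizes and starting points. They do not cover the line searches and cross-validated tuning in the experiments of Wang and Zhang. It remains open whether accelerated and Newton-type methods have comparable windows.

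---

# Supplemental Material

## EC.1. Omitted Proofs

### EC.1.1. Proof of Proposition 1

Let $k_n(x)=h_n^{-d_x/2}K((x-x_0)/h_n)$. The density estimate $\hat p_n=(nh_n^{d_x})^{-1}\sum_iK((x_i-x_0)/h_n)$ tends to $p(x_0)$ in probability. When $\hat p_n>0$, any function $\phi$ satisfies
$$(nh_n^{d_x})^{1/2}\sum_iw_i\phi(y_i)=\hat p_n^{-1}\,n^{-1/2}\sum_ik_n(x_i)\phi(y_i).\tag{EC.1}$$
We apply this with $\phi=F(z;\cdot)-f(z)$ and with $\phi_z=g(z;\cdot)-\nabla f(z)$. The conditional mean of $g(z;Y)$ is a subgradient of $f(\cdot,x)$, so it equals $\nabla_zf(z,x)$. Since $K$ is even, Taylor expansion in $x$ gives, in both cases and uniformly over $z\in\mathcal Z$,
$$\sqrt n\,\mathbb E[k_n(X)\phi(Y)]=O\big((nh_n^{d_x})^{1/2}h_n^2\big)=o(1).$$

**Part (i).** Fix $\bar z$ and $r\in(0,1]$. The function
$$B(v)=F(\bar z+v;y)-F(\bar z;y)-g(\bar z;y)^\top v$$
is convex and nonnegative. If $\|z-\bar z\|\le r$, the subgradient inequality gives $r\|g(z;y)-g(\bar z;y)\|\le\sup_{\|v\|\le2r}B(v)$. This ball lies in the convex hull of the points $\pm v_j$, where $v_j$ is the $j$th coordinate vector scaled to length $2r\sqrt d$. Therefore
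$$\|g(z;y)-g(\bar z;y)\|\le\Omega(y):=\min\Big\{2L,\ \frac1r\sum_{j=1}^d\big[F(\bar z+v_j;y)+F(\bar z-v_j;y)-2F(\bar z;y)\big]\Big\}.$$
Smoothness of $f(\cdot,x)$ gives $\mathbb E[\Omega\mid X=x]\le4d^2\Lambda r$ for $x$ near $x_0$. Hence $\mathbb E[\Omega^2\mid X=x]\le8Ld^2\Lambda r$.

Fix a coordinate of $k_n\phi_z$. As $z$ ranges over the $r$-ball around $\bar z$, this function stays in one bracket of half-width $k_n(\Omega+\Lambda r)$, whose $L^2$ norm is $O(\sqrt r)$. The class indexed by $z\in\mathcal Z$ therefore has bracketing numbers $N_{[\,]}(t)=O(1+t^{-2d})$, uniformly in large $n$. Its envelope $2Lk_n$ is bounded in $L^2$.

For a class with envelope $H$, the expected supremum of the absolute empirical process is at most a universal constant times
$$\int_0^{\|H\|_2}\sqrt{1+\log N_{[\,]}(t)}\,dt$$
(van der Vaart and Wellner 1996, Theorem 2.14.2). With (EC.1), this proves (i).

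**Part (ii).** Lyapunov's CLT applied to (EC.1) gives the finite-dimensional limits. Integrating subgradients along segments shows that $\hat f_n-f$ is $\varepsilon_n$-Lipschitz on $\mathcal Z$. Part (i) then gives tightness.

For $z,z'\in\mathcal Z^*$, the variable $F(z;Y)+F(z';Y)-2F((z+z')/2;Y)$ is nonnegative and has mean zero given $X=x_0$. It therefore vanishes, and the same combination of values of $\mathbb G$ has variance zero. By continuity, $\mathbb G$ is affine on $\mathcal Z^*$.

**Part (iii).** The weak law for triangular arrays gives $nh_n^{d_x}\|w\|^2\to\int K^2/p(x_0)$. With the moment assumption, it also gives $\hat\sigma_n(z)\to\sigma(z)$ for each $z$. Both functions are $L$-Lipschitz, so the convergence is uniform.

**Part (iv).** The class $\{k_n(\phi_z-\phi_{z^\circ}):\|z-z^\circ\|\le r_n\}$ has an envelope of norm $O(\sqrt{r_n})$. By the maximal inequality, the supremum in (iv) equals $\|\hat g_n(z^\circ)-\nabla f(z^\circ)\|+o_{\mathbb P}(N^{-1/2})$.

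By Lindeberg's CLT, every subsequential limit of $(\hat g_n(z^\circ)-\nabla f(z^\circ))/(L\|w\|)$ is a centered Gaussian vector $\Xi$ with $\mathbb E\|\Xi\|^2\le1$. Diagonalizing its covariance gives $\mathbb Ee^{t\|\Xi\|^2}\le(1-2t)^{-1/2}$ for $0\le t<1/2$. Markov's inequality with $t=(1-c^{-2})/2$ yields $\mathbb P(\|\Xi\|\ge c)\le\pi(c)$. ∎

### EC.1.2. Technical Lemmas and Proof of Proposition 2

**Lemma EC.1.** *Let $\phi=\hat f_n$ and $\varepsilon=\varepsilon_n$. For all $u\in\mathcal Z$ and $1\le k\le t$,*
$$\phi(z_t)-\phi(u)\le\frac{\|z_{t-1}-u\|^2-\|z_t-u\|^2}{2\eta}+4\eta\varepsilon^2,\tag{A}$$
$$\phi(z_t)-\phi(u)\le2\Big(\frac{\|z_t-z_{t-1}\|}{\eta}+\varepsilon\Big)\|z_t-u\|,\tag{B}$$
$$\phi(z_t)-\phi(u)\le\frac{\|z_{t-k}-u\|^2}{2\eta k}+4\eta\varepsilon^2(1+\log k),\tag{C}$$
$$\|z_t-u_t\|\le\varepsilon\eta t.\tag{D}$$
*Inequalities (A)–(C) also hold for $(u_t)$ with $\phi=f$ and $\varepsilon=0$. Inequality (C) follows from (A) alone.*

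*Proof.* Let $\ell=\|z_t-z_{t-1}\|$ and $v=\hat g_n(z_{t-1})$. The projection inequality gives
$$v^\top(z_t-u)\le\frac{(z_{t-1}-z_t)^\top(z_t-u)}\eta=\frac{\|z_{t-1}-u\|^2-\|z_t-u\|^2-\ell^2}{2\eta}.\tag{EC.2}$$
On $\mathcal Z$ we have $\|\hat g_n(z)-\hat g_n(z')\|\le\Lambda\|z-z'\|+2\varepsilon$. Integration along the step, together with convexity, gives
$$\phi(z_t)-\phi(u)\le v^\top(z_t-u)+\Lambda\ell^2/2+2\varepsilon\ell.$$
Since $\Lambda\le1/(2\eta)$ and $2\varepsilon\ell-\ell^2/(4\eta)\le4\eta\varepsilon^2$, (A) follows. For (B), combine $\phi(z_t)-\phi(u)\le\hat g_n(z_t)^\top(z_t-u)$ with (EC.2) and $\|\hat g_n(z_t)-v\|\le\Lambda\ell+2\varepsilon$.

Let $A_j$ be the average of $\phi(z_{t-j+1}),\dots,\phi(z_t)$. Summing (A) gives
$$A_j\le\phi(u)+\frac{\|z_{t-j}-u\|^2}{2\eta j}+4\eta\varepsilon^2.$$
Take $u=z_{t-j}$ and use $(j+1)A_{j+1}=jA_j+\phi(z_{t-j})$. This yields $A_j\le A_{j+1}+4\eta\varepsilon^2/(j+1)$. Hence $\phi(z_t)=A_1\le A_k+4\eta\varepsilon^2\log k$, which proves (C).

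Finally, the noise-free update map is nonexpansive, and the empirical map differs from it by at most $\eta\varepsilon$. Induction gives (D). ∎

**Lemma EC.2.** *From any starting point, the noise-free run satisfies the following.*

*(a) For $t>j$, $\|u_t-u_j\|\le2D_j$ and $e_t\le D_j^2/(2\eta(t-j))$.*

*(b) As $\eta t\to\infty$, $D_t\to0$ and $\eta t\,e_t\to0$, uniformly in $\eta$. In particular, $u_\infty$ exists and $\|u_t-u_\infty\|\le2D_t$.*

*(c) If $m\ge8$ and $t\ge m/2$, then $\|u_{t+1}-u_t\|\le16D_{\lfloor m/8\rfloor}/m$.*

*Proof.* By (A), the distance from $u_t$ to each point of $\mathcal Z^*$ is nonincreasing. Applying this and (C) to the minimizer nearest $u_j$ gives (a).

In particular, $e_t\le\mathrm{diam}(\mathcal Z)^2/(2\eta t)$. Compactness then gives $D_t\to0$ uniformly. Also $\eta t\,e_t\le D_{\lfloor t/2\rfloor}^2$ by (a). This proves (b).

The step lengths are nonincreasing because the update map is nonexpansive. By (A), $\|u_{t+1}-u_t\|^2\le2\eta(e_t-e_{t+1})$. With $i=\lfloor m/8\rfloor\ge m/16$, we get
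$$i\,\|u_{3i+1}-u_{3i}\|^2\le2\eta e_{2i}\le D_i^2/i,$$
which proves (c). ∎

**Lemma EC.3.** *Suppose $(z_t)$ satisfies (A) and (B), $(u_t)$ satisfies Lemma EC.2(c), and $m\ge8$. Suppose also that $\max_{t\le m}\|z_t-u_t\|\le\bar\varepsilon T$ for some $\bar\varepsilon\ge\varepsilon$. Then*
$$\phi(z_m)-\phi(u_m)\le112\,\bar\varepsilon\big(D_{\lfloor m/8\rfloor}+\bar\varepsilon T\big).$$

*Proof.* We may assume $\bar\varepsilon>0$. Put $a=\bar\varepsilon T$ and $r=16D_{\lfloor m/8\rfloor}/T+2\bar\varepsilon$. Noise-free steps from time $m/2$ onward have length at most $\eta r$.

If $a\ge\eta r$, let $k=\lfloor a/(\eta r)\rfloor$. Then $1\le k\le m/2$, $\eta k\ge a/(2r)$, and $\|z_{m-k}-u_m\|\le2a$. By (C) and $1+\log k\le k$,
$$\phi(z_m)-\phi(u_m)\le4ar+2\bar\varepsilon^2T\le5ar.$$
If $a<\eta r$, then $\|z_m-z_{m-1}\|\le3\eta r$, and (B) gives the bound $2(3r+\bar\varepsilon)a\le7ar$. In both cases the claim follows from $7ar=112\bar\varepsilon D_{\lfloor m/8\rfloor}+14\bar\varepsilon^2T$. ∎

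**Completing the proof of Proposition 2.** By (D), Lemma EC.3 applies with $\bar\varepsilon=\varepsilon_n$ and gives one direction. For the other, (B) applied to the noise-free run gives $f(u_m)-f(z_m)\le2ra$. Since $\hat f_n-f$ is $\varepsilon_n$-Lipschitz, $\hat f_n(u_m)-\hat f_n(z_m)\le(2r+\varepsilon_n)a\le7ar$. ∎

### EC.1.3. Proof of Theorem 1

**Properties of the limit.** Taking $u=\zeta_{s\pm t}$ in (3) and letting $t\downarrow0$ gives
$$\frac d{ds}\mathbb G(\zeta_s)=-\|\dot\zeta_s\|^2,\qquad\|\dot\zeta_s\|\le\|\xi\|.\tag{EC.3}$$
Adding the inequalities (3) for two paths with the same start and slopes $\xi,\xi'$ gives
$$\|\zeta_s-\zeta'_s\|\le s\|\xi-\xi'\|.\tag{EC.4}$$
This argument only requires the paths to be continuous at $0$ and locally Lipschitz afterwards.

Regressing $\mathbb G(z^\circ)$ on $\xi$ shows that, on $\mathcal Z^*$,
$$\mathbb G(z)=\sigma_0W+V^\top\mathsf a(z),\qquad\sigma^2(z)=\sigma_0^2+\|\mathsf a(z)\|^2.\tag{EC.5}$$
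Here $(W,V)$ is standard normal in $\mathbb R^{1+j}$, $j\le\dim\mathcal Z^*$, and $\mathsf a$ is a deterministic affine map. The support function of the compact convex set $\mathsf a(\mathcal Z^*)$ is differentiable almost everywhere. Hence $\mathsf a(\zeta_\infty)$, and so $\sigma(\zeta_\infty)$, is almost surely unique.

**Case $\tau=0$.** Propositions 1 and 2 and Lemma EC.2(b) give
$$\sqrt N\big(\hat f_n(z_m)-f(u_m)\big)=\mathbb G_n(u_m)+o_{\mathbb P}(1).$$
We have $u_m\to z^\circ$, and $z_m\to z^\circ$ in probability by (D). This proves (4). Subtracting $\mathbb G_n(z_m)$ from both sides gives the claim about $f(z_m)$.

**Preparation for $\tau>0$.** Lemma EC.2(b) gives $\sqrt Ne_m\to0$. Let $m_0=\lceil N^{1/4}/\eta\rceil$. By the first case, $z_{m_0}\to z^\circ$ in probability.

It suffices to work along a subsequence on which the tight triple $(\mathbb G_n,\sqrt N\varepsilon_n,z_{m_0})$ converges in law. By the representation theorem of van der Vaart and Wellner (1996, Theorem 1.10.4), the datasets can be realized so that this convergence is almost sure. Fix such an outcome, and let $B$ bound $\sqrt N\varepsilon_n$.

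Put $\Delta=\eta/\sqrt N\to0$ and
$$\psi_n=\sqrt N(\hat f_n-f^*)=\sqrt N(f-f^*)+\mathbb G_n\ \ge\ \mathbb G_n.$$
For $u\in\mathcal Z^*$, inequalities (A) and (C) imply
$$\|z_t-u\|^2-\|z_{t-1}-u\|^2\le2\Delta\big(\mathbb G_n(u)-\mathbb G_n(z_t)\big)+8B^2\Delta^2,\tag{EC.6}$$
$$\psi_n(z_t)\le\mathbb G_n(u)+\frac{\|z_{t-k}-u\|^2}{2\Delta k}+4B^2\Delta(1+\log k).\tag{EC.7}$$

**Case $\tau=\infty$.** Use (EC.7) with $t=m$, $k=\min\{m,\lceil\Delta^{-2}\rceil\}$, and $u=\zeta_\infty$. This gives $\limsup\psi_n(z_m)\le\mathbb G(\zeta_\infty)$. Every limit point of $z_m$ therefore lies in $\mathcal Z^*$ and minimizes $\mathbb G$ there. Thus $\psi_n(z_m)$ and $\mathbb G_n(z_m)$ both tend to $\mathbb G(\zeta_\infty)$, and $\sigma(z_m)\to\sigma(\zeta_\infty)$.

**Case $0<\tau<\infty$.** Continue the run beyond $m$, and put $\zeta^n_s=z_{\lfloor s/\Delta\rfloor}$. By (EC.7) with $k=t$, $\psi_n(\zeta^n_s)$ is bounded above for $s$ in compact subsets of $(0,\infty)$. Hence $\mathrm{dist}(\zeta^n_s,\mathcal Z^*)\to0$ uniformly on such sets.

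Restart the noise-free run at $\zeta^n_s$. For $s<s'$, Lemma EC.2(a) and (D) give
$$\|\zeta^n_{s'}-\zeta^n_s\|\le2\,\mathrm{dist}(\zeta^n_s,\mathcal Z^*)+B(s'-s+\Delta).\tag{EC.8}$$
Every subsequence therefore has a further subsequence along which $\zeta^n$ converges locally uniformly on $(0,\infty)$. The limit $\bar\zeta$ is a locally Lipschitz path in $\mathcal Z^*$.

Summing (EC.6) from $m_0$ with $u=z^\circ$ gives $\|\bar\zeta_s-z^\circ\|^2\le4s\sup|\mathbb G|$. Thus $\bar\zeta_{0+}=z^\circ$. Summing between two positive times gives, for every $u\in\mathcal Z^*$,
$$\|\bar\zeta_{s'}-u\|^2-\|\bar\zeta_s-u\|^2\le2\int_s^{s'}\xi^\top(u-\bar\zeta_v)\,dv.$$
At each point of differentiability this yields (3). By (EC.4), $\bar\zeta=\zeta$. The whole sequence therefore converges, and $z_m\to\zeta_\tau$.

Finally, use (EC.7) with $t=m$, $u=\zeta_\tau$, and $k=\lfloor s/\Delta\rfloor$, where $0<s<\tau$. By (EC.3),
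$$\mathbb G(\zeta_\tau)\le\liminf\psi_n(z_m)\le\limsup\psi_n(z_m)\le\mathbb G(\zeta_\tau)+s\|\xi\|^2/2.$$
Letting $s\downarrow0$ gives $\psi_n(z_m)\to\mathbb G(\zeta_\tau)$.

In both cases with $\tau>0$, we obtain $\sqrt N(f(z_m)-f^*)=\psi_n(z_m)-\mathbb G_n(z_m)\to0$. Proposition 1(iii) allows $\sigma(z_m)$ to be replaced by $\hat\sigma_n(z_m)$. ∎

### EC.1.4. Proofs of Theorem 2 and Corollary 1

**Parts (i) and (ii).** Pass to a subsequence on which $\tau$, $z^\circ$, and $b=\lim\sqrt Ne_m\in[0,\infty]$ exist. If $\tau=0$, Theorem 1 gives $S_n\Rightarrow\mathcal N(b/\sigma(z^\circ),1)$, with divergence to $+\infty$ if $b=\infty$. If $\tau>0$, then $b=0$ and $S_n\Rightarrow\mathbb G(\zeta_\tau)/\sigma(\zeta_\tau)$.

Without a tie, $\mathbb G/\sigma$ equals one standard normal variable throughout the connected set $\mathcal Z^*$. This proves (i).

With a tie, the law of $\mathbb G$ on $\mathcal Z^*$ has as its support a linear space $\mathcal G$ of affine functions, of dimension at least two. Some nonzero $\gamma\in\mathcal G$ therefore vanishes at $z^\circ$. Changing its sign if necessary, assume it is negative somewhere on $\mathcal Z^*$.

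Let $0<\tau<\infty$. The flow driven by $\gamma$ cannot be constant on $[0,\tau]$, since (3) would then make $z^\circ$ a minimizer of $\gamma$. By (EC.3), $\gamma(\zeta_\tau)<0$. By (EC.4), this inequality persists under small perturbations of $\gamma$. Since $\sigma(z^\circ)>0$, some of these perturbations are positive at $z^\circ$.

The event $\{\mathbb G(\zeta_\tau)<0<\mathbb G(z^\circ)\}$ thus corresponds to a nonempty open subset of $\mathcal G$ and has positive probability. Since $\mathbb G(\zeta_\tau)\le\mathbb G(z^\circ)$ always, $\mathbb P(\mathbb G(\zeta_\tau)<0)>1/2$. The same holds for $\tau=\infty$ because $\mathbb G(\zeta_\infty)\le\mathbb G(\zeta_1)$. This proves (ii).

**Part (iii).** Let $\omega_n$ be the supremum of $\eta m\,e_m$ over all admissible pairs with $\eta m\ge N^{1/4}$. By Lemma EC.2(b), $\omega_n\to0$. Put $T_n^\circ=\max\{N^{1/4},\sqrt{N\omega_n}\}$. If $T\ge T_n^\circ$, then $\sqrt Ne_m\le\sqrt N\omega_n/T\le\sqrt{\omega_n}$. ∎

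**Corollary 1.** The growth condition and Lemma EC.2(a) give $e_t\le e_j/(2\lambda\eta(t-j))$. The nonincreasing sequence $e_t$ therefore halves every $\lceil1/(\lambda\eta)\rceil$ steps, so $e_m$ decays exponentially in $T$. Since $T\asymp\Gamma^{\kappa\beta}$, we get $\sqrt Ne_m\to0$. Finally,
$$T/\sqrt N\asymp\Gamma^{\kappa\beta-(1-\kappa)(1-\delta d_x)/2},$$
which tends to zero exactly when $\kappa<\kappa^*$. Apply Theorem 2. ∎

### EC.1.5. Proof of Theorem 3

Work along a subsequence on which $u_\infty\to z^\circ$.

**Optimality gap.** If the first condition in (5) stops the run, apply (B) to the minimizer nearest $z_M$. This gives
$$f(z_M)-f^*\le(4cL\|w\|+3\varepsilon_n)\,\mathrm{dist}(z_M,\mathcal Z^*).$$
The gap thus tends to zero, so the distance does too. The same inequality then makes the gap $o_{\mathbb P}(N^{-1/2})$. The second condition in (5) defines a deterministic iteration count with $0<\tau<\infty$, for which Theorem 1 gives the same conclusion.

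**Stopping time.** Let $m_1=\lceil T_n^\circ/\eta\rceil$. By Theorems 1 and 2, there is a deterministic positive sequence $\vartheta_n\to0$ such that
$$\sqrt N\big(f(z_{m_1})-f^*\big)=o_{\mathbb P}(\vartheta_n).\tag{EC.9}$$
Put $m_2=m_1+\lceil\vartheta_n\sqrt N/\eta\rceil$, so that $\eta m_2=o(\sqrt N)$. For $m_1\le t\le m_2$,
$$\|z_t-u_\infty\|\le\varepsilon_n\eta m_2+2D_{m_1}=o_{\mathbb P}(1).$$
With probability tending to one, these iterates thus lie in a deterministic shrinking ball around $z^\circ$. Let $E_n$ be the event that $\|\hat g_n-\nabla f\|\le cL\|w\|$ at all of them. By Proposition 1(iv), $\limsup\mathbb P(E_n^c)\le\pi(c)$.

On $E_n$, consider a step of length $\ell>2cL\eta\|w\|$ from one of these iterates. By (EC.2) and the smoothness of $f$, it changes $f$ by at most
$$-\frac{\ell^2}\eta+cL\|w\|\ell+\frac{\ell^2}{4\eta}\le-\frac{\ell^2}{4\eta}\le-c^2L^2\eta\|w\|^2.$$
On $E_n\cap\{M>m_2\}$, the left side of (EC.9) is therefore at least $c^2L^2N\|w\|^2\vartheta_n$. This has vanishing probability. Hence $\limsup\mathbb P(M>m_2)\le\pi(c)$.

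**Conclusion.** On $\{M\le m_2\}$, (D) gives $z_M-u_M=o_{\mathbb P}(1)$. The first step then gives $D_M=o_{\mathbb P}(1)$. Since $\|u_M-u_\infty\|\le2D_M$, we get $z_M-u_\infty=o_{\mathbb P}(1)$. On the same event,
$$\sqrt N\big(\hat f_n(z_M)-f^*\big)=\mathbb G_n(z_M)+o_{\mathbb P}(1)=\mathbb G_n(u_\infty)+o_{\mathbb P}(1).$$
There $S_n$ differs by $o_{\mathbb P}(1)$ from $\mathbb G_n(z^\circ)/\sigma(z^\circ)$, which converges to $\mathcal N(0,1)$. ∎

### EC.1.6. Proof of Theorem 4

The proof combines contiguity with a category argument, as in classical work on superefficiency.

**The family.** Let $A\subset[0,1]$ be closed and nowhere dense, with Lebesgue measure $1/2$. Define a convex function $\varphi$ by $\varphi(0)=0$ and $\varphi'(z)=\frac14\mathrm{Leb}(A\cap(-\infty,z])$. Set
$$F(z;y)=\varphi(z)-zy^1+y^2.$$
For $\theta\in(0,1/8)$, let $Y^1$ have density $(1+3\theta y)/2$ on $[-1,1]$. Let $Y^2$ be standard normal and $X$ uniform on a ball around $x_0$, with all three independent. Assumptions 1–2 hold with $L=9/8$ and $\Lambda=1/4$.

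The objective is $f_\theta(z)=\varphi(z)-\theta z$, with solution set $\{\varphi'=\theta\}$. The function $\varphi'$ is continuous and locally constant on a dense open set. The solution set is therefore a nondegenerate interval for a dense set of $\theta$.

Suppose that (a) and (b) hold for every $\theta$.

**Step 1.** Fix $\theta$ with solution set $[l,l']$, where $l<l'$. We show that $z_M\to l$ in probability.

Put $\hat\theta=\sum_iw_iy_i^1$ and $\xi_n=\sqrt N(\hat\theta-\theta)$, which has a nondegenerate normal limit. The update map $z\mapsto\Pi(z-\eta(\varphi'(z)-\hat\theta))$ is nondecreasing. If $\xi_n\le0$, it maps $[0,l]$ into itself. Hence $z_M>l$ requires $\xi_n>0$.

By (a), $(l-z_M)^+\to0$ in probability, and
$$\sqrt N\big(\hat f_n(z_M)-f^*\big)=\mathbb G_n(l)-Q_n+o_{\mathbb P}(1),\qquad Q_n=|\xi_n|(z_M-l)^+.$$
In any subsequential joint limit, $\mathbb G(l)$ is centered normal, and so is $\mathbb G(l)-Q$ by (b). Since $Q\ge0$, it follows that $Q=0$. As the limit of $\xi_n$ has no atom at zero, $z_M\to l$ in probability.

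**Step 2.** Define
$$R_n(\theta)=\mathbb E_\theta\min\big\{1,\ \sqrt N(f_\theta(z_M)-f_\theta^*)\big\}.$$
Each $R_n$ is continuous, because the law of the data is continuous in total variation and $f_\theta$ is continuous in the supremum norm. By (a), $R_n\to0$ pointwise.

The relatively closed sets $\{\theta:R_n(\theta)\le1/2\text{ for all }n\ge j\}$, $j\ge1$, therefore cover $(0,1/8)$. By Baire's theorem, one of them contains an open interval $I$.

**Step 3.** Choose $\theta\in I$ as in Step 1, and put $\theta_n=\theta+2/((l'-l)\sqrt N)$. Replace each observation of zero weight by a blank. Apart from its own randomization, the rule and the solver use only these censored observations.

For one censored observation, the chi-square divergence between $\theta_n$ and $\theta$ is $O(h_n^{d_x}/N)=O(1/n)$. The likelihood ratio of the censored sample thus has a bounded second moment. By Cauchy–Schwarz, $z_M\to l$ in probability under $\theta_n$ as well. But
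$$\sqrt N\big(f_{\theta_n}(z_M)-f_{\theta_n}(l')\big)\ge\frac{2(l'-z_M)}{l'-l}\to2.$$
Hence $R_n(\theta_n)\to1$. This contradicts Step 2, since $\theta_n\in I$ for large $n$. ∎

### EC.1.7. Proof of Theorem 5

The optimality condition for the noise-free step is
$$(u_t-u_{t+1})/\eta=\nabla f_1(u_t)+v_{t+1}+\nu_{t+1},\tag{EC.10}$$
where $v_{t+1}\in\partial f_2(u_{t+1})$ and $\nu_{t+1}$ is normal to $\mathcal Z$ at $u_{t+1}$. The empirical step satisfies the analogous condition. Using these in place of (EC.2), the proof of Lemma EC.1 gives (A)–(C) with $\varepsilon=0$ for both runs. Both update maps are nonexpansive. Lemma EC.2 therefore holds for each run, relative to its own objective.

**Part (i).** Condition on the covariates. We first claim that, for deterministic $u\in\mathcal Z$ and $v\in\partial f_j(u)$,
$$\big\|\mathrm{dist}(v,\partial\hat f_{n,j}(u))\big\|_{L^2}\le\varrho_n.\tag{EC.11}$$
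Let $\bar f_j=\sum_iw_if_j(\cdot,x_i)$. Its derivatives in unit directions differ from those of $f_j$ by at most $b_n$. Since these are the support functions of the subdifferentials, some $\bar v\in\partial\bar f_j(u)$ is within $b_n$ of $v$.

Every subgradient of a finite expected convex function is the expectation of a measurable selection of subgradients (Shapiro et al. 2009, Theorem 7.47). Thus $\bar v=\sum_iw_i\mathbb E[g_i(y_i)\mid x_i]$ with $g_i(y)\in\partial F_j(u;y)$. The vector $\sum_iw_ig_i(y_i)$ belongs to $\partial\hat f_{n,j}(u)$ and has total variance at most $L^2\|w\|^2$. This proves (EC.11).

Let $\hat v_{t+1}\in\partial\hat f_{n,2}(u_{t+1})$ be nearest to $v_{t+1}$. By (EC.10), the empirical proximal map sends $u_t-\eta\nabla f_1(u_t)+\eta(\hat v_{t+1}-v_{t+1})$ to $u_{t+1}$. Nonexpansiveness gives
$$\|z_{t+1}-u_{t+1}\|\le\|z_t-u_t\|+\eta J_t,\qquad J_t=\|\nabla\hat f_{n,1}(u_t)-\nabla f_1(u_t)\|+\|\hat v_{t+1}-v_{t+1}\|.$$
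With $\bar\varepsilon=m^{-1}\sum_{t<m}J_t$, we obtain
$$\max_{t\le m}\|z_t-u_t\|\le\bar\varepsilon T,\qquad\|\bar\varepsilon\|_{L^2}\le2\varrho_n.\tag{EC.12}$$
Lemma EC.3 now bounds $\hat f_n(z_m)-\hat f_n(u_m)$.

For the other direction, (EC.10) and Lemma EC.2(c) give $\|\nabla f_1(u_m)+v_m+\nu_m\|\le32D_{\lfloor m/8\rfloor}/T$. Replacing the first two vectors by their empirical counterparts adds an error $J$ with $\|J\|_{L^2}\le2\varrho_n$. By convexity,
$$\hat f_n(u_m)-\hat f_n(z_m)\le\big(32D_{\lfloor m/8\rfloor}/T+J\big)\bar\varepsilon T.$$
Taking expectations in both bounds and applying Cauchy–Schwarz proves (i).

**Part (ii).** Here $\varrho_n=O_{\mathbb P}(N^{-1/2})$. In the case $\tau=0$ of Section EC.1.3, replace Proposition 2 and (D) by part (i) and (EC.12). For $\tau>0$, take $B=0$ in (EC.6) and (EC.7).

The only other use of (D) was to obtain compactness from (EC.8). Instead, Lemma EC.2(c) for the empirical run gives $\|z_{t+1}-z_t\|\le16\,\mathrm{diam}(\mathcal Z)/t$ for $t\ge8$. This again yields locally uniform subsequential limits that are locally Lipschitz on $(0,\infty)$. The rest of Section EC.1.3 and the proof of Theorem 2 are unchanged. ∎

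### EC.1.8. Proof of Theorem 6

By Theorem 1, $S_n\Rightarrow S=\mathbb G(\zeta_\infty)/\sigma(\zeta_\infty)$. Use (EC.5), in which $j\le k$. If $j=0$, then $S$ is standard normal and the coverage claims hold.

Otherwise, $\mathsf a(\zeta_\infty)$ depends only on $U=V/\|V\|$. Hence
$$S=c_1(U)\,W+c_2(U)\,\|V\|,\qquad c_1^2+c_2^2\le1,$$
with $c_1^2+c_2^2=1$ when $j=1$. The direction $U$ is independent of $(W,\|V\|)$, so it suffices to treat constants $c_1,c_2$.

Let $V'$ be an independent copy of $V$. Then $(U^\top V',\|V\|)$ has the same law as $(W,\|V\|)$. Therefore
$$\big|c_1W+c_2\|V\|\big|\ \overset{d}{=}\ \big|U^\top(c_1V'+c_2V)\big|\ \le\ \|c_1V'+c_2V\|.$$
The right side has the law of $(c_1^2+c_2^2)^{1/2}\chi_j$, and the inequality is an equality when $j=1$. Thus $|S|$ is stochastically at most $\chi_k$, and it has exactly the law $\chi_1$ when $k=1$. The portmanteau theorem gives the coverage claims.

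In Example 1, $S=(W-R\|\xi\|)/\sqrt{1+R^2}$. As $R\to\infty$, its absolute value converges to $\|\xi\|$, which has law $\chi_k$. The bound is therefore best possible. ∎
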